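# Tight Range-Error Bounds for Step-Unbiased Stream Sampling on Hierarchies and Orders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of $k$ keys, drawn offline from data of total weight $W$, can estimate the weight of every node of a hierarchy to within $W/k$, whatever its coin tosses. For streams of distinct keys, Cohen, Cormode and Duffield proposed sampling by *pivots* and gave heuristics for choosing them. They left open how close any choice can come to the offline guarantee.

We answer this, up to constant factors, for every finite hierarchy with at least $2k$ leaves and no unary nodes. Let $\ell$ be the largest number such that the hierarchy has $k$ disjoint downward paths of $\ell$ nodes each. The smallest error that can be guaranteed with probability one is $\Theta(\min\{k,\log\log(\ell+3)\})\cdot W/k$.

The upper bound is a pivot selection rule for arbitrary weights and any fixed tightness parameter $c>1$. It uses $O(k\ell)$ auxiliary counters and preserves the known guarantees for arbitrary subsets. The lower bound holds for every sampler whose steps are conditionally unbiased, even one that remembers the entire stream. We also obtain tight bounds for unbounded ordered domains, given either a bound on the stream length or a failure probability $\delta\le k^{-2}$.

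**Keywords:** Structure-aware sampling, Discrepancy, Data Streams, Lower bounds

## 1. INTRODUCTION

A weighted sample is a convenient summary of a stream. It consists of real records, and it gives an unbiased estimate for any subset that an analyst later selects. Some subsets matter more than others. An operator who samples flow records will ask mostly about address prefixes, and may use the answers to raise alarms. It is then desirable that *every* prefix be accurate, even when the coins are unlucky or the traffic reacts to earlier reports.

Offline, this is possible. Cohen, Cormode and Duffield [7] construct variance-optimal (VarOpt) samples of size $k$ whose error on every node of a hierarchy is always at most $W/k$. For streams, the same authors [6] give a template that discards one key per arrival by a randomized *pivot*. A tightness parameter $c$ limits which pivots are allowed. Every allowed choice is provably accurate on arbitrary subsets, but the improvement on ranges is shown only by experiment.

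Later work on quantile summaries does not determine what this template can achieve. With $O(k)$ words, the Q-digest [15] has error $O(hW/k)$ on $h$-bit keys. Gupta, Singhal and Wu [12] reduce this to $O(W/k)$ for unit weights. For $n$ unit-weight keys from an arbitrary order, the summary of Greenwald and Khanna [10] loses a factor $\log(n/k)$; see [3, 11] for weights. Karnin, Lang and Liberty [13] build on it and lose a factor $\log\log(1/\delta)$ at failure probability $\delta$. None of these summaries is an unbiased sample. Merging with random halving [1, 14] does give one, but the factor it guarantees for all outcomes is $\log^2(n/k)$, which grows with the stream.

Known lower bounds do not settle the question either. Those of Cormode and Veselý [8] and of [13] concern algorithms that only compare keys and forget the keys they discard. By [12], such bounds can fail once the domain is known. The cost of adaptive input is understood for uniform sampling [2], but such a sampler makes no use of the structure.

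**Example 1.** *Consider three key structures: a flat partition, the prefixes of $h$-bit addresses, and the intervals of $h$-bit addresses. Offline, all three have error $O(W/k)$.*

*In a stream they differ. Suppose a range is currently underestimated, and new keys arrive just beyond its boundary. Each slightly larger range inherits the old error. Discarding some of the new keys then adds fresh error, which in expectation cannot cancel the old. Repeating this requires a long chain of nested ranges, and many such chains are needed to exhaust $k$ slots. When $2\lceil\log_2k\rceil\le h\le 2^k$, our results show that the optimal errors for the three structures, in units of $W/k$, are $\Theta(1)$, $\Theta(\log\log h)$ and $\Theta(\log h)$.*

### 1.1 Our Contributions

We call a sampler *step-unbiased* if each update preserves every adjusted weight in conditional expectation. Every instance of the template of [6] has this property. We prove matching upper and lower bounds for this class. In the table, errors are in units of $W/k$, up to constant factors, and each entry is truncated to $[1,k]$.

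| Structure | Guarantee | Optimal error |
|---|---|---|
| Any hierarchy with at least $2k$ leaves | always | $\log\log \ell$ |
| Prefixes of $h$-bit keys, $h\ge2\lceil\log_2 k\rceil$ | always | $\log\log h$ |
| Order on $N\ge 2k$ points | always | $\log\log(N/k)$ |
| Infinite order, at most $n$ keys, $n\ge2k$ known | always | $\log(n/k)$ |
| Infinite order, fixed stream, $\delta\le k^{-2}$ known | probability $1-\delta$ | $\log\log(1/\delta)$ |

The first row is the main result. It characterizes each hierarchy individually, and it implies the next two rows. The last two rates are familiar from quantile summaries. What is new there is that pivots attain them, and that they are necessary for step-unbiased samplers outside the comparison model.

The lower bound borrows its recursive stream from [8], and replaces their indistinguishability argument by a martingale argument. Together with [12], it shows that step-unbiased samples are asymptotically less accurate than deterministic summaries of the same size.

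The upper bound has two stages. The first packs the stream into few keys, steering errors away from boundaries that have already suffered. The second is a version of the Greenwald–Khanna summary that remains correct when the direction of each merge is outside its control.

**Practicality.** As in [6], the size $k$ counts retained keys. Auxiliary counters guide the pivots but play no part in answering queries. For orders, $O(k)$ auxiliary words suffice between arrivals. Our constants are large, we do not optimize running time, and we report no experiments.

**Outline.** Section 3 states the theorems. Section 4 gives the adversary and Section 5 the pivot selection rules. Proofs of the lemmas are in the Appendix.

## 2. PRELIMINARIES

Throughout, $k\ge2$ and $\lg=\log_2$. Constants in $O_c(\cdot)$ depend only on $c$. All other constants are absolute.

**Streams and summaries.** A stream consists of distinct keys $x$ with weights $w_x>0$, of total $W$. A summary is a vector $a\ge0$ of adjusted weights with at most $k$ nonzero entries. We write $w_R$ and $a_R$ for sums over a set $R$. The *discrepancy* is $\Delta=\max_R|w_R-a_R|$, taken over all ranges $R$. An *adaptive* stream may choose each arrival after seeing the earlier summaries.

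**Structures.** In an *order*, the ranges are the intervals. A *hierarchy* is a finite rooted tree in which every internal node has at least two children. Its leaves are the possible keys, and each node is identified with the range of leaves below it. We order the leaves depth-first, so that every node is an interval. A *cut* divides an order into a prefix and its complement. An interval is bounded by two cuts.

**Thresholds.** For real $m>0$ and more than $m$ keys, $\tau_m$ is the solution of $\sum_x\min\{1,w_x/\tau_m\}=m$. With at most $m$ keys, $\tau_m=0$. The threshold never decreases as keys arrive, and $\tau_m\le W/m$.

**Pivots** [6]. Let $X$ be a set of at least two stored keys, and let $M$ be the threshold $\tau_{|X|-1}$ of their adjusted weights. The keys of $X$ lighter than $M$ are *candidates*. A pivot on $X$ ejects one candidate, choosing $x$ with probability $1-a_x/M$, and raises the others to $M$. This preserves the total weight exactly and each weight in expectation. For a pair, the survivor takes the combined weight.

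**The template** [6, Algorithm 2] stores each arrival. Whenever it holds $k+1$ keys, it makes one pivot with $M\le\tau_{k/c}$. A *rule of tightness $c$* is any way to select these pivots. They preserve $\sum_x\min\{a_x,\tau\}$ for all $\tau\ge M$, so the sample and the stream have the same $\tau_{k/c}$.

On a fixed stream, every rule yields a $\tau_{k/c}$-*bounded summary*. Such a summary is unbiased, and satisfies the per-key variance bounds and subset Chernoff bounds of a VarOpt sample with threshold $\tau_{k/c}$ [6, Theorems 3 and 4, Lemma 7]. Keys of weight at least $\tau_{k/c}$ are never candidates, and the others weigh at most $k\tau_{k/c}$ in total. Hence every rule satisfies
$$\Delta\le k\,\tau_{k/c}.\tag{1}$$

**Two standard tools.** The weighted Misra–Gries summary with $p$ counters, given increments of total $Q$, never overestimates an item and underestimates by at most $Q/p$ [4]. Freedman's inequality [9] concerns a martingale started at 0 whose increments are at most $K$ in absolute value and whose conditional variances sum to at most $V$. Its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2V+2Kx))$.

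## 3. THE OPTIMAL DISCREPANCY

**Definition 1 (Step-unbiased sampler).** *After arrival $t$, the sampler draws a summary $a^{(t)}$ from a distribution that may depend on all arrivals so far and all earlier summaries. The mean of this distribution must be $a^{(t-1)}$ with the new key added at its true weight.*

Private state can be averaged out, so it is permitted. The definition imposes no weight bound and no restriction on correlations or memory. Since $a\ge0$, unseen keys have adjusted weight zero and discarded keys never return.

**Definition 2 ($k$-depth).** *$\ell_k(H)$ is the largest $\ell$ such that the hierarchy $H$ contains $k$ node-disjoint downward paths of $\ell$ nodes each.*

**Theorem 3.** *Let $H$ have at least $2k$ leaves, and put $D=\min\{k,\lg\lg(\ell_k(H)+3)\}$.*

1. *For every $c>1$ there is a rule of tightness $c$ with $\Delta=O_c(D\tau_{k/c})=O_c(DW/k)$ on every stream, at all times and in every outcome. It uses $O_c(k\,\ell_k(H))$ auxiliary counters.*
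2. *Every step-unbiased sampler has $\mathsf E[\Delta]=\Omega(DW/k)$ on some adaptive unit-weight stream of fixed length. It also has $\Delta=\Omega(DW/k)$ with positive probability on some fixed unit-weight stream.*

The complete binary tree of depth $h$ has $h+1-\lceil\lg k\rceil\le\ell_k\le h+1$. The prefixes and singletons of an order on $N$ points form a hierarchy with $\lfloor N/k\rfloor\le\ell_k\le2N/k$, and each interval is a difference of two prefixes. These facts give the second and third rows of the table.

The condition $c>1$ is needed. At $c=1$ the template performs reservoir sampling on unit weights [6], and may put its whole sample in one half of the data.

**Theorem 4.** *Let the keys come from an infinite order, and fix $c>1$.*

1. *For streams of at most $n$ keys, with $n\ge2k$ given, the error bounds of Theorem 3 hold with $D=\min\{k,\lg(n/k)\}$.*
2. *Given $0<\delta\le k^{-2}$, put $D=\min\{k,\lg\lg(1/\delta)\}$. Some rule of tightness $c$ ends each fixed stream with $\Delta=O_c(D\tau_{k/c})$ with probability at least $1-\delta$. For every step-unbiased sampler, some fixed unit-weight stream and fixed interval have error $\Omega(DW/k)$ with probability greater than $\delta$.*

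## 4. LOWER BOUNDS

Bounded values of $D$ are easy to handle. On $2k$ unit keys, some key is always missing, so $\Delta\ge W/(2k)$. Some fixed key is also missing with probability at least $1/2$. We may therefore assume that $D$ exceeds a large constant.

### 4.1 The adversary

The adversary has integer parameters $r,G\ge1$ and an even batch size $b$. Put $J=2^r$ and $U=(b+1)^J-1$. A *track* is a list of $U$ possible keys, identified with the positions $1,\dots,U$. We use $G$ disjoint tracks. At each time $t=1,\dots,J$, every track receives a batch of $b$ unit keys, so $W=GbJ$.

Consider one track. Let $e_t(z)$ be the true weight minus the adjusted weight of positions $1,\dots,z$, once all batches of time $t$ have arrived. The track has an *anchor* $z_t$, with $z_0=0$. Its batch at time $t$ is
$$\{z_{t-1}+j(b+1)^{J-t}:1\le j\le b\}.$$
The anchor is always 0 or an earlier key, and earlier keys are multiples of $(b+1)^{J-t+1}$. So the batch lies in the empty gap just after the anchor.

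A *block of level $i$*, for $0\le i\le r$, is a time interval $(u,u+2^i]\subseteq(0,J]$ with $2^i\mid u$. Its *front*, for $i\ge1$, is the set $A$ of keys that the track receives in the first half of the block. When the block ends at time $t$, let $A^+$ be the half of $A$ with the largest values of $e_t$.

To choose $z_t$, the adversary considers $\{z_{t-1}\}$ and the sets $A^+$ of all blocks ending at $t$. It takes the set with the largest mean of $e_t$ and draws $z_t$ uniformly from it.

A front with few surviving keys has widely spread errors, so the anchor gains by moving to its upper half. The fronts of the $r$ levels compete for the same $k$ slots, and at some level they must be sparse.

**Lemma 5.** *Suppose $Gr\le k$ and $Gbr\ge8k$. Against any step-unbiased sampler, the average over tracks of $\mathsf E[e_J(z_J)]$ is at least $rW/(64k)$.*

### 4.2 Hierarchy

**Lemma 6.** *If $G\le k$ and $\ell_k(H)\ge2(U+1)$, then $H$ has $G$ disjoint tracks such that $|e_t(z)|\le2\Delta$ for every track and position, on any stream confined to these tracks.*

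For Theorem 3(2), take the largest $r\le k$ with $2\cdot17^{2^r}\le\ell_k(H)$, so that $r=\Omega(D)$. Let $b=16$ and $G=\lfloor k/r\rfloor\ge k/(2r)$. Lemmas 5 and 6 give $\mathsf E[\Delta]\ge rW/(128k)$. The adversary can produce only finitely many streams. On one of them, therefore, this error is reached with positive probability.

### 4.3 Order

In an infinite order, we place the tracks in disjoint intervals with their positions in increasing order. Keep $b=16$ and $G=\lfloor k/r\rfloor$, and take the largest $r\le k$ with $16k2^r\le n$. Lemma 5 gives the lower bound of Theorem 4(1).

A fixed stream can also guess the adversary's moves. Each move is spread over half a front, so the cost of guessing it does not depend on the batch size.

**Lemma 7.** *For $1\le r\le k$ and any step-unbiased sampler on an infinite order, some fixed unit-weight stream and fixed interval have error at least $rW/(128k)$ with probability at least $(2r+2)^{-2^r}/(128k)$.*

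If $\delta\le k^{-2}$, this probability exceeds $\delta$ whenever $128(2r+2)^{2^r}<\delta^{-1/2}$. The largest such $r\le k$ is $\Omega(D)$. This proves the lower bound of Theorem 4(2).

## 5. PIVOT SELECTION

### 5.1 Rounds

We first reduce to a problem with a fixed threshold. A *round procedure* with integer parameter $s\ge2$ receives keys lighter than 1, of total weight at most $s$. It holds at most $C_0s$ keys, for an absolute constant $C_0$. It pivots only on pairs of combined weight at most 1.

Put
$$m=k/c,\qquad \gamma=1-1/c,\qquad \beta=2/\gamma,\qquad s=\left\lfloor\frac{\gamma k/2-1}{C_0+1}\right\rfloor .$$
If $s<2$, then $k=O_c(1)$. In that case we always pivot on the entire sample, and (1) gives all our upper bounds. Otherwise $s=\Theta_c(k)$.

The first round starts once more than $m$ keys have arrived. Round $j$ fixes $T=T_j$ to be the current $\tau_m$ and proceeds as follows.

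1. Divide the stored keys lighter than $T$ into consecutive groups with weight in $[\beta T,(\beta+1)T)$, except that the last may be lighter. In a group of weight $\alpha T$, pivot on all its surviving keys until $\lceil\alpha\rceil$ remain. Set all stored keys aside.
2. Store arrivals of weight at least $T$ unchanged. Give the others to a fresh round procedure, in units of $T$.
3. End the round as soon as its arrivals satisfy $\sum\min\{1,w_x/T\}\ge s-1$.

**Lemma 8.** *This scheme can be run as a rule of tightness $c$. Its thresholds satisfy $T_*:=\sum_jT_j=O_c(\tau_{k/c})$. All executions of step 1 together contribute error $O_c(\tau_{k/c})$ to any interval.*

A round procedure with error $O(D)$ therefore gives a rule with error $O_c(D\tau_{k/c})$.

### 5.2 Merging neighbors

Suppose that a round has at most $sL$ arrivals, where $L\ge1$. The procedure MERGE pivots only on neighboring keys. It uses uncertainty labels and bands in the manner of [10]. Merges in both directions also appear in [11], where the algorithm chooses the direction. Here a heavy key may be displaced by a light one, and the labels must be valid in either outcome.

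Each arrival is *represented* by the stored key that now carries its weight. A stored key $x$ has a left label $\lambda_x$ and a right label $\lambda'_x$. Put $g_x=0$ if $x$ represents only itself, and $g_x=a_x$ otherwise. There is also a budget $B$, initially 0. When $v$ arrives, MERGE does the following.

1. Set $\lambda_v=\lambda_x+g_x$ and $\lambda'_v=\lambda'_y+g_y$, where $x$ and $y$ are the stored neighbors on the left and right. A missing neighbor gives the label 0.
2. Increase $B$ by $(w_v+1/L)\ln(2L)/s$.
3. If $1530s$ keys are stored, find a safe segment $x,\dots,y$ and reduce it to one key by pivots on neighbors. Give the survivor the labels $\lambda_x$ and $\lambda'_y$.

To define safety, call the dyadic interval $[j2^i,(j+1)2^i)$, with integers $j\ge0$ and $i$, *admissible* if $(j+2)2^i\le B$. The maximal admissible intervals are the *bands*. They partition $[0,B)$, and they only coalesce as $B$ grows. Since a band $I$ is admissible and its parent is not,
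$$|I|<B-u<4|I|\qquad\text{for all }u\in I.\tag{2}$$
A segment $x,\dots,y$ of two or three consecutive stored keys is *safe* if:

- its weight is at most $\min\{1,(B-\lambda_x)/2,(B-\lambda'_y)/2\}$;
- none of its left labels is in a lower band than $\lambda_x$;
- none of its right labels is in a lower band than $\lambda'_y$.

**Lemma 9.** *On at most $sL$ arrivals of total weight at most $s$, step 3 always finds a safe segment. In every outcome, every prefix has error at most $2\ln(2L)+1$ at all times.*

Taking $L=n/s$ and using (1) proves the upper bound of Theorem 4(1). For the other bounds we follow the architecture of [13], and put a first stage in front of MERGE. This stage combines light arrivals and *emits* few keys to MERGE. Its error is measured on the keys it holds together with those it has emitted, so the errors of the two stages add.

### 5.3 Hierarchy

Let $h\ge2$ be an integer. Suppose that at most $sh$ nodes are designated *tall*, and that each leaf belongs to at most $h$ other nodes. Put $L=\lceil\lg h\rceil$ and $\eta=1/(2L)$.

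The stage CELLS emits arrivals of weight at least $\eta$ at once. It partitions the domain into intervals, called *cells*, each holding at most one key. A lighter arrival enters its cell and is pivoted with the key there, if there is one. The partition is maintained by a doubling scheme of the kind used by Chazelle and Welzl [5].

**Declaring nodes.** The *load* of a node is the weight of arrivals in it that entered cells, plus the weight of keys in it that cells emitted. The loads of non-tall nodes total at most $2sh$. We track them to within 1 using $2sh$ Misra–Gries counters.

Tall nodes are *declared* at the start. Before each arrival, we declare nodes until no undeclared node has estimated load at least 1. Declaring a node gives each of its two cuts a *score* of 1, one cut at a time, unless that cut already has a score.

**Maintaining cells.** The score of a cell is the total score of the cuts strictly inside it. A parameter $\theta$ starts at $6h$. There are two operations.

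- To *split* an interval, scan it from the left and sum the scores. At the cut where the sum reaches or passes $\theta$, place a boundary and restart the sum after it. An interval of score $Z$ yields at most $1+Z/\theta$ new cells, each of score below $\theta$.
- To *close* a cell, emit its key, if it has one, and double every score strictly inside it.

A *phase* begins by splitting the whole domain. An *event* occurs when a cell's weight reaches $\eta$ or its score reaches $2\theta$. That cell is then closed and split. After $s$ events, all cells are closed, $\theta$ is multiplied by 6, and a new phase begins.

**Lemma 10.** *In every outcome, CELLS holds $O(s)$ keys, uses $O(sh)$ counters, emits $O(sL)$ keys, and has error $O(1)$ on every node at all times.*

**Lemma 11.** *Let $\ell=\ell_k(H)$, and call a node tall if a downward path of $\ell+1$ nodes starts there. There are fewer than $k(\ell+1)$ tall nodes, and each leaf belongs to at most $\ell$ other nodes.*

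We may thus take $h=\lceil k(\ell+1)/s\rceil=O_c(\ell)$. CELLS followed by MERGE is a round procedure with error $O(\ln(2L))=O_c(\lg\lg(\ell+3))$. Lemma 8 and (1) now give Theorem 3(1).

**Space for finite orders.** For an order on $N$ points, make every node tall and take $h=\lceil2N/s\rceil$. No loads are then needed. All scores and boundaries can be recomputed from one bit per cell ever created, recording whether it had an event; a similar encoding is used in [12]. The proof of Lemma 10 shows that there are $O(sL)$ such cells. The state between arrivals therefore fits in $O(k)$ words, where a word holds a key, a weight or a label.

### 5.4 Order

For Theorem 4(2) the first stage is a weighted form of the compactors of [13], with an independent pivot for each pair. Fix $0<\eta\le1/2$ and put $I=\lceil\lg s\rceil$.

Keys of weight at least $\eta$ are emitted. Whenever two keys lighter than $\eta2^{-I}$ are present, they are pivoted. For $1\le i\le I$, buffer $i$ takes the keys with weight in $[\eta2^{-i},\eta2^{1-i})$. When it holds $2\lceil s(2/3)^i\rceil$ keys, we pair them consecutively in key order and pivot on each pair. The survivors move on one at a time, according to their new weights.

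**Lemma 12.** *This stage holds $O(s)$ keys and emits at most $s/\eta$. If it is followed by MERGE in every round, with $\eta=1/(16\ln(2k/\delta))$, then each fixed stream ends with $\Delta=O_c(\tau_{k/c}\ln(2/\eta))$ with probability at least $1-\delta$.*

For $\delta\le k^{-2}$ we have $\ln(2/\eta)=O(\lg\lg(1/\delta))$. Together with (1), this completes Theorem 4.

## 6. CONCLUDING REMARKS

For worst-case error on hierarchies and orders, the pivot template of [6] is optimal among step-unbiased samplers at every fixed tightness $c>1$. Dropping its weight bound or allowing more general unbiased steps gains only a constant factor. The remaining gap to offline sampling is determined by the $k$-depth, and is unbounded but doubly logarithmic.

Three questions remain open. We do not know whether $O(k)$ auxiliary words suffice for every hierarchy. Our lower bounds do not cover constant failure probability on fixed streams, nor samplers that are unbiased without being step-unbiased. Finally, we have no corresponding characterization for products of hierarchies.

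## APPENDIX

## A. OMITTED PROOFS

### Proof of Lemma 5

**Inherited error.** Fix a track and put $y_t=\mathsf E[e_t(z_t)]$, so $y_0=0$. By Definition 1, $e_t(z)$ is a martingale for each position $z$. The adversary may keep its anchor, so $y_t\ge y_{t-1}$.

Let $x$ be the $j$th key of batch $p$. Its position is determined at time $p-1$, when no key has arrived in $(z_{p-1},x]$. Thus $e_{p-1}(x)=e_{p-1}(z_{p-1})$, and $\mathsf E[e_t(x)]=y_{p-1}$ for all $t\ge p$. For a block $(u,t]$ with front $A$, the mean of $e_t$ over $A$ therefore has expectation at least $y_u$.

**The shape of a front.** Any block ending strictly between $u$ and $t$ is contained in $(u,t]$. By induction, every anchor used to place a batch of $(u,t]$ is $z_u$ or a key of that block. Hence, when a block ends, its keys are consecutive among the keys seen on the track. Applying this to both halves of $(u,t]$ shows that at time $t$ the front $A$ forms at most two stretches of consecutive keys.

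Let $K_A$ be the number of keys of $A$ stored at time $t$. Cut the stretches just before each stored key. This gives at most $K_A+2$ runs, along each of which $e_t$ rises by exactly 1 per key.

**The gain from one block.** Let $\mu$ be a median of $e_t$ on $A$. The mean over $A^+$ exceeds the mean over $A$ by $|A|^{-1}\sum_{x\in A}|e_t(x)-\mu|$. By pairing its extreme elements, a run of $q$ keys contributes at least
$$(q-1)+(q-3)+\dots=\lfloor q^2/4\rfloor\ge q(q-1)/4$$
to the sum. By Cauchy–Schwarz, the excess is at least $\frac14\big(|A|/(K_A+2)-1\big)$. Since $A^+$ is one of the adversary's options, Jensen's inequality gives
$$y_t-y_u\ge\frac14\left(\frac{|A|}{\mathsf E[K_A]+2}-1\right).\tag{3}$$

**A sparse level.** Over all tracks, level $i\ge1$ has $P_i=G2^{r-i}$ fronts, each of size $2^{i-1}b$. Let $\kappa_i$ be their average value of $\mathsf E[K_A]$.

Fix a time $p$, and consider the blocks whose second half contains $p$. Their fronts are disjoint and have fully arrived. Discarded keys never return, so each such front $A$ has at least $K_A$ keys stored at time $p$. Summing over $p$ gives $\sum_iP_i\kappa_i2^{i-1}\le k2^r$, that is, $\sum_i\kappa_i\le2k/G$. Since $Gr\le k$, some level has $\kappa_i+2\le4k/(Gr)$.

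Sum (3) over all blocks of this level and all tracks. The left side telescopes. On the right, use convexity together with $P_i|A|=W/2$ and $P_i\le W/(2b)$. This gives
$$\frac1G\sum_{\text{tracks}}y_J\ \ge\ \frac{W}{8G(\kappa_i+2)}-\frac{W}{8Gb}\ \ge\ \frac{rW}{32k}-\frac{rW}{64k}.\qquad\square$$

### Proof of Lemma 6

Take $G$ disjoint downward paths of $2(U+1)$ nodes each. Let $F$ be the tree formed by their nodes and all ancestors. It has at most $G$ leaves, so fewer than $G$ of its nodes have two or more children in $F$. Halve each path, and keep $G$ halves that contain no such node.

Write a kept half as $v_0\subset v_1\subset\dots\subset v_U$. For $z\ge1$, the node $v_z$ has a child outside $F$. Choose a leaf under that child as position $z$ of the track. Its lowest ancestor in $F$ is $v_z$, so all chosen leaves are distinct.

Every leaf of $v_z\setminus v_0$ has its lowest $F$-ancestor among $v_1,\dots,v_z$. The chosen leaves in this set are therefore exactly positions $1,\dots,z$ of this track. So $e_t(z)$ is the difference between the errors of $v_z$ and $v_0$. $\square$

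### Proof of Lemma 7

Apply Lemma 5 with $G=1$ and $b=8k$. Always $e_J(z_J)\le W$, so the event $e_J(z_J)\ge rW/(128k)$ has probability at least $1/(128k)$.

Now consider a blind adversary. At time $t$ it chooses uniformly among $\{z_{t-1}\}$ and the at most $r$ fronts of blocks ending at $t$. It then draws $z_t$ uniformly from the chosen set. Given any history, each anchor is at most $2(r+1)$ times as likely under the adaptive adversary as under the blind one. The sampler's conditional distributions are the same in both experiments.

The event thus has probability at least $(2r+2)^{-J}/(128k)$ under the blind adversary. Its anchors do not depend on the summaries, so some fixed sequence of anchors does at least as well. This sequence fixes both the stream and the interval. $\square$

### Proof of Lemma 8

**Allowed pivots.** Consider a group $X$ of weight $\alpha T$ whose keys each weigh at most $T$. If $|X|>\lceil\alpha\rceil$, then $\sum_{x\in X}\min\{1,a_x/T\}=\alpha\le|X|-1$. Its pivot threshold is therefore at most $T$, and all its weights remain at most $T$. The pivots in step 2 also have threshold at most $T\le\tau_m$.

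**Space.** At the start of a round, $\sum_x\min\{1,a_x/T\}=m$. There are at most $m/\beta+1$ groups, so step 1 leaves at most $m+\gamma k/2+1$ keys. The arrivals of a round satisfy $\sum\min\{1,w_x/T\}\le s$. Hence the round procedure receives weight at most $s$, and step 2 stores at most $(C_0+1)s$ keys. The total is at most $k$.

**Error.** At the end of round $j$,
$$mT_{j+1}=\sum_x\min\{w_x,T_{j+1}\}\ge\sum_x\min\{w_x,T_j\}\ge(m+s-1)T_j.$$
The thresholds grow geometrically, and $T_*\le(1+m/(s-1))\tau_m=O_c(\tau_m)$. A cut divides at most one group, so step 1 changes the adjusted weight of a prefix by at most $(\beta+1)T_j$.

**One pivot per arrival.** To match the template, keep unread arrivals in the sample as a queue, at their true weights. When the template holds $k+1$ keys, advance the scheme through its next pivot and pause it. It must reach a pivot, since otherwise it would read the whole queue and hold $k+1$ keys. Queued keys have no error. The template's error thus equals that of the scheme at an earlier moment, when the threshold was no larger. $\square$

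### Proof of Lemma 9

Put $d=\ln(2L)$, so that $B\le2d$ throughout. Let $B_v$ and $B_v^+$ be the budgets just before and just after the increase caused by arrival $v$. Write $\sigma_x=B-\lambda_x$. We maintain the following invariants, and their mirror images for right labels.

- (i) The leftmost key has $\lambda=0$, and $\lambda_y\le\lambda_x+g_x$ for neighbors $x<y$.
- (ii) $\sigma_x>0$ and $g_x\le\sigma_x/2$.
- (iii) The arrivals $v\ge x$ represented strictly to the left of $x$ weigh at most $\lambda_x$ in total.
- (iv) If $x$ represents $v$, the band of $\lambda_x$ is no higher than the band of $B_v$.

**Arrivals.** Let $v$ arrive with left neighbor $x$; the case of no neighbor is immediate. Invariant (i) follows from $\lambda_v=\lambda_x+g_x$. By (ii), $\lambda_v\le B_v<B_v^+$, which gives (ii) and (iv) for $v$.

An arrival counted in (iii) for $v$ is represented either to the left of $x$, or by $x$ while being different from $x$. These two kinds weigh at most $\lambda_x$ and $g_x$ respectively. The sets counted for other keys do not change. Increasing $B$ preserves (ii), and preserves (iv) because bands only coalesce.

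**Merges.** Let a safe segment $x,\dots,y$ be replaced by its survivor $z$. Invariant (i) follows by adding the inequalities along the segment, since $g_z$ is its total weight. Safety gives (ii) and (iv).

An arrival $v\ge z$ now represented to the left of $z$ has $v\ge x$ and was already represented to the left of $x$. So (iii) holds for $z$, whichever key survived. For keys outside the segment, the sets counted in (iii) are unchanged.

**Error.** Fix a cut, and let $x$ be the last stored key to its left. The weight moved leftwards across the cut is at most $\lambda_x+g_x\le B$, and is zero if there is no such $x$. The same bound holds for weight moved rightwards. The error is the difference of these two amounts, so it is at most $2d$ in absolute value. A half-completed merge adds at most 1.

**The labels vary slowly.** By (iv) and (2), $\sigma_x\ge(B-B_v)/4$ whenever $x$ represents $v$. At most $s$ stored keys represent one of the last $s$ arrivals. Every earlier arrival $v$ has $B-B_v^+\ge d/L$ and $w_v\le(s/d)(B_v^+-B_v)$. Summing over those earlier arrivals,
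$$\sum_x\min\Big\{1,\frac{a_x}{\sigma_x}\Big\}\le s+\frac{4s}{d}\sum_v\int_{B_v}^{B_v^+}\frac{\mathrm du}{B-u}\le s+\frac{4s}{d}\ln\frac{2d}{d/L}=5s.\tag{4}$$
For neighbors $x<y$, invariants (i) and (ii) give
$$\ln\sigma_x-\ln\sigma_y\le-\ln(1-g_x/\sigma_x)\le2\min\{1,a_x/\sigma_x\}.$$
Read from left to right, $\ln\sigma$ therefore decreases by at most $10s$ in total. It starts at its largest possible value $\ln B$, so its total increase is no greater. Hence
$$\sum_{\text{neighbors }x<y}|\ln\sigma_x-\ln\sigma_y|\le20s.\tag{5}$$

**A quiet window.** The sums (4) and (5), their mirror images, and $\sum_xa_x$ add up to at most $51s$. Divide the $1530s$ stored keys into $255s$ windows of six consecutive keys. In some window, the terms belonging to its keys and its five neighbor pairs add up to at most $1/5$.

In this window the values $\sigma_x$ differ by a factor of at most $e^{1/5}<5/4$. Its weight is at most $1/5$, and also at most $\max\sigma_x/5\le\min\sigma_x/4$. The mirror bounds hold as well, so every segment in it meets the weight condition.

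Its left labels occupy at most two bands. Otherwise take $\lambda_1<\lambda_2<\lambda_3$ in distinct bands, and let $I$ be the band of $\lambda_2$. By (2), $\sigma_1-\sigma_3>|I|>\sigma_2/4>\sigma_3/4$, which contradicts the ratio bound. The right labels likewise occupy at most two bands.

**A safe segment.** Call a label *low* if it lies in the lowest band occupied by labels of its side in the window, and *high* otherwise. A pair of neighbors $x<y$ can be unsafe in two ways:

- type L: $\lambda_x$ is high and $\lambda_y$ is low;
- type R: $\lambda'_x$ is low and $\lambda'_y$ is high.

Consecutive pairs cannot share a type. If all five pairs are unsafe, their types must therefore alternate. Then some five consecutive keys $u_1,\dots,u_5$ have pair types L, R, L, R. The first pair makes $\lambda_{u_2}$ low and the last makes $\lambda'_{u_4}$ low. So $u_2,u_3,u_4$ is safe. $\square$

### Proof of Lemma 10

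**Scores and cells.** A declared non-tall node has load at least 1, so there are at most $2sh$ of them. At most $6sh$ cuts ever receive a score. Let $Z$ be $6sh$ plus the total increase caused by doublings so far. It bounds the sum of all scores.

We claim that $Z\le s\theta$ at the start of each phase. This holds initially. No cell has score above $2\theta$ before it is closed, so the $s$ events of a phase raise $Z$ to at most $3s\theta$. Closing all cells at most doubles it, and $\theta$ then grows by a factor of 6. This proves the claim.

A phase thus starts with at most $s+1$ cells. Each event replaces one cell by at most five, so there are never more than $5s+1$. Every cell weighs less than $2\eta\le1$, so its pivots are allowed.

**Phases.** At most $s/\eta=2sL$ events are caused by weight. An event caused by score needs more than $\theta\ge6h$ cuts to be newly scored inside that cell during its lifetime, so there are at most $s$ of these. Hence at most $2L+1$ phases are completed, and $O(sL)$ cells are ever created. At most $2sL$ further keys are emitted directly.

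Just after a doubling, a score is at most $4\theta\le24h\cdot6^{2L+1}$. Each score is therefore doubled $O(L)$ times.

**Error.** Fix a node $u$. Each cell, past or present, contributes to its error the adjusted weight it places in $u$ minus the weight of its arrivals in $u$. This is zero unless a cut of $u$ lies strictly inside the cell. It is always less than $2\eta=1/L$ in absolute value.

Consider the last arrival so far that entered a cell while $u$ was undeclared, if there is one. Just before it, the load of $u$ was below 2. The cells closed by then contribute at most this load in total. Of the cells open at that moment, at most two contribute.

Every other nonempty cell received a key after $u$ was declared. If it contributes and has been closed, it doubled the score of a cut of $u$. There are $O(L)$ such cells, and at most two more are still open. The total error is at most $2+O(L)/L=O(1)$. $\square$

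### Proof of Lemma 11

Join each internal node to a child of greatest height. This partitions the tree into downward paths that end at leaves. Such a path with $p$ nodes contains $\max\{0,p-\ell\}$ tall nodes. It also contains $\lfloor p/(\ell+1)\rfloor\ge(p-\ell)/(\ell+1)$ disjoint subpaths of $\ell+1$ nodes.

By the definition of $\ell$, there are fewer than $k$ such subpaths in total. So there are fewer than $k(\ell+1)$ tall nodes. Finally, among the nodes containing a given leaf, all but the lowest $\ell$ are tall. $\square$

### Proof of Lemma 12

The buffer capacities sum to $O(s+I)=O(s)$. Every pivot has combined weight below $2\eta\le1$, and every emitted key weighs at least $\eta$. By Lemma 8, and Lemma 9 with $L=1/\eta$, all pivots outside the first stage contribute error $O_c(\tau\ln(2/\eta))$. Here $\tau$ is the final value of $\tau_{k/c}$.

**One cut.** Work first within one round. A pivot on a pair $x,y$ separated by the cut changes the prefix estimate by less than $\eta$, with mean 0 and variance $a_xa_y$. Other pivots do not change it.

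Each emptying of buffer $i$ removes weight at least $2s(2/3)^i\eta2^{-i}$, and this weight never returns. So there are at most $3^i/(2\eta)$ emptyings. Each has at most one separated pair, of variance at most $4\eta^24^{-i}$. The buffers contribute variance at most $\sum_{i\ge1}2\eta(3/4)^i=6\eta$. Each pivot on two keys lighter than $\eta2^{-I}$ involves a new arrival, so these contribute at most $s\eta2^{-I}\le\eta$.

The thresholds $T_j$ are determined by the fixed stream. Over all rounds, the first-stage error at the cut is a martingale with increments at most $\eta T_*$ and total conditional variance at most $7\eta T_*^2$. By Freedman's inequality, its absolute value ever reaches $T_*$ with probability at most $2e^{-1/(16\eta)}=\delta/k$.

**All cuts.** Keys of weight at least $\tau$ are exact. The lighter keys weigh at most $k\tau$ in total, so at most $k$ fixed cuts divide them into parts of weight below $2\tau$. With probability at least $1-\delta$, the bound above holds at all of these cuts.

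Both the true and the adjusted weight of the lighter keys in a prefix are monotone in the prefix. The error at any other cut therefore exceeds the largest error at the chosen cuts by at most $2\tau$. An interval is a difference of two prefixes, and the lemma follows. $\square$
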